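\documentclass[10pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\eps}[1]{\varepsilon[#1]}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A sharp a posteriori optimality factor for sequential laminates in planar compliance optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much vanishing residuals say about global optimality in compliance minimization with sequential laminates. The setting is planar, with a single load, void, and one isotropic material with Lam\'e constants $\lambda\ge0$, $\mu>0$. Every stationary design, and every local minimizer of finite compliance, is optimal up to the factor $(2+\lambda/\mu)^2$. No smaller factor is valid for all Lipschitz domains and loads. We also find the sharp factor when the density is bounded below by a threshold in $(0,1)$. The upper bound comes from an a posteriori estimate without remainder, and sharpness is shown on multiply connected domains with many small supports. Without a density threshold, these domains carry stationary designs that bi-quadratic elements reproduce exactly. For $\lambda=\mu$ their compliance is arbitrarily close to nine times the optimum, while the computable dual weighted residual indicator of Geihe and Rumpf is zero on every element.
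\end{abstract}

\section{Introduction}\label{sec:intro}
Relaxation by sequential laminates gives the minimal compliance problem a solution, but it does not make the problem convex. A residual error estimator measures the violation of first order optimality conditions. Its reach is therefore limited by the answer to the following question: if all residuals vanish, how much larger than the optimum can the compliance be?

The question is raised by the estimate of Geihe and Rumpf \cite[Theorem 3.2]{GeRu16}. They bound the error in the compliance by weighted residuals and a remainder. The weights and the remainder involve the unknown optimum. In computations the remainder is dropped and the weights are approximated from the discrete solution.

We answer the question for a single load in two dimensions, with void and an isotropic material with $\lambda\ge0$, $\mu>0$. Let $\theta_-\in[0,1)$ be the lower bound imposed on the density, and set
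\begin{equation}\label{eq:constants}
 R=2+\frac{\lambda}{\mu},\qquad K=R-(R-1)\theta_-,\qquad
 \Lambda=\frac{K^3+\theta_-}{K(1+\theta_-K)} .
\end{equation}
Consider the ratio between the compliance of a stationary design and the optimal compliance $J^\ast$. We prove that its supremum over all Lipschitz domains, supports, loads and volumes is exactly $\Lambda$. The same holds for local minimizers of finite compliance. For $\theta_-=0$ one has $\Lambda=R^2$. For $\lambda=\mu$ this is $9$, and with the threshold $\theta_-=10^{-3}$ of \cite{GeRu16} it becomes about $8.96$.

The upper bound follows from the estimate $J_h\le\Lambda J^\ast+\rho$. Here $J_h$ is the compliance computed by a conforming Galerkin method for an arbitrary admissible density with pointwise optimized laminates, and $\rho$ is a computable residual of the density. Our examples show that $\Lambda$ cannot be lowered, whatever function of the residuals vanishing at zero replaces $\rho$. For $\theta_-=0$ they also give explicit finite element solutions, with nearly the worst ratio, at which the computable indicator of \cite{GeRu16} is zero and remains zero under refinement. The examples use multiply connected domains with many small supports.

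{\it Review of related work.}
The relaxed problem goes back to \cite{KoSt86,AlKo93,AlBoFr97}; see also the book \cite{Al02}. Algorithms that alternate between an elastic solve and an explicit update of the laminate were developed in \cite{JoHaBe94,AlBoFr97}. The dual weighted residual method for optimal control \cite{BeKaRa00} was adapted to laminates in \cite{GeRu16}. Conti, Geihe, Lenz and Rumpf \cite{CoGeLe18} extended it to modeling errors, with laminates as the globally optimal benchmark. Their remainder is explicit, but still depends on the unknown optimum. Local minima in topology optimization are surveyed in \cite{SiPe98}. Recently Tyburec, Stingl and Ma \cite{TyStMa26} showed, for two well-ordered phases, that the pairs of tensor and density allowed by the Hashin--Shtrikman bounds form a nonconvex set whose convex hull is given by the Voigt bound. We are not aware of an earlier determination of the worst ratio for stationary designs or local minimizers of the relaxed problem.

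Several of our tools are classical. Lemma~\ref{lem:hs} is a form of the Hashin--Shtrikman bound \cite{HaSh63}. The gradient fields in Lemma~\ref{lem:lower} are those of Hill's solution for phases of equal shear modulus \cite{Hi63}. Building mechanisms from elastic material is familiar from \cite{MiCh95,CaSe03}. Deriving a global ratio from first order conditions and one scalar inequality parallels the smoothness arguments for the price of anarchy \cite{Ro15} and the analysis of stationary points in submodular maximization \cite{HaSoKa17}.

Section~\ref{sec:basics} fixes the setting, and section~\ref{sec:estimate} proves the a posteriori estimate. The extremal domains are constructed in section~\ref{sec:domain}. Section~\ref{sec:sharp} treats their local minimizers and section~\ref{sec:fem} the finite element solutions.

\section{Relaxed compliance and stationary laminates}\label{sec:basics}
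A \emph{load case} consists of a bounded connected Lipschitz domain $D\subset\R^2$, a nonempty relatively open set $\Gamma_D\subset\partial D$, a load $g\in L^2(\partial D\setminus\Gamma_D;\R^2)$ and a volume $V\in(\theta_-|D|,|D|)$. Let $\V$ be the space of $H^1$ displacements vanishing on $\Gamma_D$, and let $\eps v$ be the symmetrized gradient. We assume that $\ell(v)=\int_{\partial D\setminus\Gamma_D}g\cdot v$ does not vanish identically on $\V$. The admissible stresses and densities are
\begin{align*}
 \Sigma&=\Big\{\sigma\in L^2(D;\R^{2\times2}_{\rm sym})\;\Big|\;\int_D\sigma:\eps v\dx=\ell(v)\ \ \forall v\in\V\Big\},\\
 \Theta&=\Big\{\theta\in L^\infty(D)\;\Big|\;\theta_-\le\theta\le1,\ \int_D\theta\dx=V\Big\}.
\end{align*}
The material law is $A\xi=2\mu\xi+\lambda(\tr\xi)I$. Throughout, $\mu>0$ and $\lambda\ge0$, so that $\kappa:=\lambda+\mu\ge\mu$. For a symmetric matrix, $|\cdot|_1$ is the sum and $|\cdot|_\infty$ the maximum of the moduli of the eigenvalues. These two norms are dual to each other. The Frobenius norm is $|\cdot|$, and $\dev$ is the trace free part.

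The complementary energy of the optimal laminate of density $\theta$ is \cite{AlKo93,AlBoFr97}
\[
 F(\theta,\sigma)=A^{-1}\sigma:\sigma+\frac{\kappa+\mu}{4\kappa\mu}\,\frac{1-\theta}{\theta}\,|\sigma|_1^2 ,
\]
with $F(0,0)=0$ and $F(0,\sigma)=\infty$ for $\sigma\neq0$. It is attained by the lamination direction $\alpha$ and ratio $m$ in \cite[(5)]{GeRu16}. The compliance and its optimal value are
\[
 J[\theta]=\inf_{\sigma\in\Sigma}\int_DF(\theta,\sigma)\dx,\qquad J^\ast=\inf_{\theta\in\Theta}J[\theta]\in(0,\infty).
\]
Scaling $A$ changes no ratio of compliances, so we normalize $\kappa+\mu=4\kappa\mu$. Then
\[
 4\kappa=R,\qquad \frac1{4\mu}=1-\frac1R=:\bar c .
\]
In terms of eigenvalues one checks that $|\sigma|_1^2=\max\{(\tr\sigma)^2,2|\dev\sigma|^2\}$ and
\begin{gather}
 A^{-1}\sigma:\sigma=(\tr\sigma)^2-\tfrac1\mu\det\sigma=2|\dev\sigma|^2+\tfrac1\kappa\det\sigma,\label{eq:det}\\
 A^{-1}\sigma:\sigma\le|\sigma|_1^2\le R\,A^{-1}\sigma:\sigma .\label{eq:norms}
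\end{gather}
In particular $|\sigma|_1^2/\theta\le R\,F(\theta,\sigma)$. As $F$ is nonincreasing in $\theta$, it follows for $0\le t<1$ that
\begin{equation}\label{eq:scaling}
 J[\tilde\theta]\le\Big(1+\frac{Rt}{1-t}\Big)J[\theta]\qquad\text{whenever }(1-t)\theta\le\tilde\theta\le1 .
\end{equation}
The strain energy $W(\theta,\xi)=\sup_\tau\,(2\tau:\xi-F(\theta,\tau))$ is even and $2$-homogeneous in $\xi$. It satisfies $0\le W(\theta,\xi)\le A\xi:\xi$ and
\begin{equation}\label{eq:duality}
 J[\theta]\ge2\ell(v)-\int_DW(\theta,\eps v)\dx\qquad\forall v\in\V .
\end{equation}
The next fact is standard. We include the argument in order to cover $\theta_-=0$.

\begin{lemma}[Lower semicontinuity]\label{lem:lsc}
$J$ is weak-$\ast$ lower semicontinuous on $\Theta$.
\end{lemma}

\textbf{Proof.}
By \eqref{eq:det}, $F$ is the maximum of
\[
 F_+=\frac{(\tr\sigma)^2}{\theta}-\frac{\det\sigma}{\mu}\qquad\text{and}\qquad F_-=\frac{2|\dev\sigma|^2}{\theta}+\frac{\det\sigma}{\kappa}.
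\]
Let $\theta_n\rightharpoonup^\ast\theta$, and let $\sigma_n\in\Sigma$ have bounded energy. Along a subsequence, $\sigma_n\rightharpoonup\sigma\in\Sigma$ in $L^2$ and $F(\theta_n,\sigma_n)\dx$ converges weakly-$\ast$ to a measure on $D$. The $\sigma_n$ are divergence free, so $\det\sigma_n\to\det\sigma$ in distributions by the div-curl lemma \cite{Mu78}. The first terms of $F_\pm$ are convex and lower semicontinuous in $(\theta,\sigma)$. Hence the limit measure dominates both $F_\pm(\theta,\sigma)\dx$, and therefore $F(\theta,\sigma)\dx$.
\qed\medskip

Let $\V_h\subset\V$ be a closed subspace, for example a finite element space or $\V$ itself. A \emph{state} of $\theta\in\Theta$ in $\V_h$ is a pair $(u,\sigma)\in\V_h\times L^2(D;\R^{2\times2}_{\rm sym})$ such that
\begin{equation}\label{eq:galerkin}
 \int_D\sigma:\eps v\dx=\ell(v)\qquad\forall v\in\V_h ,
\end{equation}
$\sigma=0$ on $\{\theta=0\}$, and at almost every point of $\{\theta>0\}$ there is a symmetric $Z$ with
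\begin{equation}\label{eq:law}
 \eps u=A^{-1}\sigma+\frac{1-\theta}{\theta}|\sigma|_1Z,\qquad |Z|_\infty\le1,\qquad Z:\sigma=|\sigma|_1 .
\end{equation}
Relation \eqref{eq:law} says that $2\eps u\in\partial_\sigma F(\theta,\sigma)$. It is the material law of the laminate with optimal $\alpha$ and $m$. If $\theta$ has a positive lower bound, a state exists. Indeed, the convex, continuous and coercive functional $\int_DF(\theta,\cdot)\dx$ has a minimizer subject to \eqref{eq:galerkin}. At the minimizer it has a subgradient in $\eps{\V_h}$, this space being closed by Korn's inequality.

The \emph{computed compliance} of a state is
\[
 J_h=\ell(u)=\int_D\sigma:\eps u\dx=\int_DF(\theta,\sigma)\dx .
\]
If $\V_h=\V$, then $J_h=J[\theta]$ by convexity. The \emph{sensitivity} and the \emph{density residual} of a state are
\[
 s=\begin{cases}|\sigma|_1^2/\theta^2&\text{on }\{\theta>0\},\\ |\eps u|_\infty^2&\text{on }\{\theta=0\},\end{cases}
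 \qquad\qquad
 \rho=\max_{\theta'\in\Theta}\int_Ds\,(\theta'-\theta)\dx\ \ge0 .
\]
Where $\theta>0$ we have $s=-\partial_\theta F$ and $|\sigma|_1^2/\theta\le R\,\sigma:\eps u$. Thus $s\le R^2|\eps u|_\infty^2$, and $s$ is integrable. The maximum defining $\rho$ is found by placing material on a superlevel set of $s$. Consequently $\rho=0$ if and only if there is a multiplier $l\ge0$ with
\begin{equation}\label{eq:kkt}
 s\le l\ \text{ on }\{\theta<1\},\qquad s\ge l\ \text{ on }\{\theta>\theta_-\}.
\end{equation}
For $l>0$ this is the density formula of \cite[(5)]{GeRu16}, truncated at $\theta_-$, together with the condition that inserting material into the void gains nothing to first order. We call $\theta$ \emph{stationary} if it has a state in $\V$ with $\rho=0$.

\section{An a posteriori estimate without remainder}\label{sec:estimate}
The dependence of the strain energy on the density is controlled by the convex functions
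\[
 H_c(\theta)=\frac{\theta}{1-c\theta},\qquad H_c'(\theta)=\frac1{(1-c\theta)^2},\qquad 0\le c\le\bar c .
\]

\begin{lemma}[Reduction to one direction]\label{lem:hs}
Let $Z$ be symmetric with $|Z|_\infty=1$, and set $r=AZ:Z$ and $c=1-1/r$. Then $0\le c\le\bar c$. If $\xi=\xi_0+\beta Z$ with $A\xi_0:Z=0$, then
\[
 W(\theta,\xi)\le A\xi_0:\xi_0+\beta^2H_c(\theta)\qquad\forall\theta\in[0,1].
\]
\end{lemma}

\textbf{Proof.}
If $z_1,z_2$ are the eigenvalues of $Z$, then $r=\kappa(z_1+z_2)^2+\mu(z_1-z_2)^2\le4\kappa=R$. By the Cauchy--Schwarz inequality,
\[
 1=\tfrac14\big(|z_1+z_2|+|z_1-z_2|\big)^2\le\Big(\frac1{4\kappa}+\frac1{4\mu}\Big)r=r .
\]
This proves $0\le c\le\bar c$. Since $W(0,\xi)=0$, we may assume $\theta>0$. Write a stress as $\tau=\tau_0+(t/r)AZ$ with $t=\tau:Z$, so that $\tau_0:Z=0$. From $|\tau|_1\ge|t|$ we obtain
\[
 F(\theta,\tau)\ge A^{-1}\tau_0:\tau_0+\Big(\frac1r+\frac{1-\theta}\theta\Big)t^2=A^{-1}\tau_0:\tau_0+\frac{t^2}{H_c(\theta)} .
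\]
Moreover $\tau:\xi=\tau_0:\xi_0+\beta t$. Maximizing over $\tau_0$ and $t$ gives the bound.
\qed

\begin{lemma}[A scalar inequality]\label{lem:scalar}
Let $L=(K+\theta_-)/(1+\theta_-K)$. Then $\Lambda>1$, $0<L\le\Lambda$, and
\[
 H_c(\theta')\le\Lambda H_c(\theta)+L\,H_c'(\theta)(\theta'-\theta)\qquad\forall\,\theta,\theta'\in[\theta_-,1],\ c\in[0,\bar c].
\]
\end{lemma}

\textbf{Proof.}
We have $K>1$, $1-\bar c\theta_-=K/R$ and $K-\theta_-=R(1-\theta_-)$. From \eqref{eq:constants} one computes
\begin{equation}\label{eq:M}
 M:=\frac{\Lambda-1}{R(1-\theta_-)}=\frac{K^2-1}{K(1+\theta_-K)}>0,\qquad L=K-\theta_-KM=\frac1K+M .
\end{equation}
The inequality $L\le\Lambda$ is equivalent to $\theta_-(K-1)\le K^2(K-1)$, which holds. The main assertion is clear for $\theta'=\theta$. Otherwise put
\[
 \Phi=\frac{H_c(\theta')-\Lambda H_c(\theta)}{H_c'(\theta)(\theta'-\theta)}
 =\frac{1-c\theta}{1-c\theta'}-(\Lambda-1)\frac{\theta(1-c\theta)}{\theta'-\theta}.
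\]
We must show that $\Phi\le L$ for $\theta'>\theta$ and $\Phi\ge L$ for $\theta'<\theta$.

If $\theta'>\theta$, then $\Phi$ is nondecreasing in $\theta'$ and in $c$. Hence
\[
 \Phi\le(1-\bar c\theta)\Big(R-(\Lambda-1)\frac\theta{1-\theta}\Big).
\]
Both factors decrease in $\theta$, and the first is positive. At $\theta=\theta_-$ their product is $K-\theta_-KM=L>0$. Thus $\Phi\le L$.

If $\theta'<\theta$, then $\Phi$ is nondecreasing in $\theta'$ and nonincreasing in $\theta$ and in $c$. It is therefore at least its value at $(\theta',\theta,c)=(\theta_-,1,\bar c)$, which is $1/K+M=L$.
\qed

\begin{theorem}[A posteriori bound against the global optimum]\label{thm:upper}
Let $\lambda\ge0$, $\mu>0$ and $\theta_-\in[0,1)$. For every load case, every $\theta\in\Theta$ and every state of $\theta$ in a closed subspace of $\V$,
\[
 J_h\le\Lambda J^\ast+\rho .
\]
In particular, $J[\theta]\le\Lambda J^\ast$ for every stationary $\theta$.
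\end{theorem}

\textbf{Proof.}
We claim that almost everywhere, for all $\theta'\in[\theta_-,1]$,
\begin{equation}\label{eq:pointwise}
 W(\theta',\eps u)\le\Lambda\,\sigma:\eps u+L\,s\,(\theta'-\theta).
\end{equation}
Where $s=0$, both $\sigma$ and $\eps u$ vanish and there is nothing to prove. Where $s>0$, there is a $Z$ with
\[
 \eps u=A^{-1}\sigma+(1-\theta)\sqrt s\,Z,\qquad Z:\sigma=\theta\sqrt s,\qquad|Z|_\infty=1 .
\]
For $\theta>0$ this is \eqref{eq:law}, and for $\theta=0$ we take $Z=\eps u/\sqrt s$. Decompose $\eps u=\xi_0+\beta Z$ as in Lemma~\ref{lem:hs}. Then
\[
 \beta=\frac{A\eps u:Z}{r}=(1-c\theta)\sqrt s,\qquad\sigma=A\xi_0+\frac{\theta\sqrt s}{r}AZ ,
\]
and therefore
\[
 \sigma:\eps u=A\xi_0:\xi_0+\beta^2H_c(\theta),\qquad s=\beta^2H_c'(\theta).
\]
Now \eqref{eq:pointwise} follows from Lemmas~\ref{lem:hs} and~\ref{lem:scalar} and $\Lambda>1$.

Let $\theta'\in\Theta$. Apply \eqref{eq:duality} to $\theta'$ and $v=u/\Lambda$, and insert \eqref{eq:pointwise}. After multiplication by $\Lambda$ this gives
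\begin{equation}\label{eq:competitor}
 J_h\le\Lambda J[\theta']+\frac L\Lambda\int_Ds\,(\theta'-\theta)\dx .
\end{equation}
The last term is at most $\rho$. It remains to minimize over $\theta'$.
\qed

\begin{corollary}[Local minimizers]\label{cor:local}
Under the same assumptions, let $\theta$ minimize $J$ in an $L^\infty$ neighborhood of $\theta$ in $\Theta$, with $J[\theta]<\infty$. Then $J[\theta]\le\Lambda J^\ast$. If $\theta_->0$, then $\theta$ is stationary.
\end{corollary}

\textbf{Proof.}
For $\theta'\in\Theta$ put $\theta_t=\theta+t(\theta'-\theta)$ and $j(t)=J[\theta_t]$. Then $j(t)\ge j(0)$ for small $t>0$.

If $\theta_->0$, there is a state $(u,\sigma)$ of $\theta$ in $\V$. The function $t\mapsto\int_DF(\theta_t,\sigma)\dx$ lies above $j$ and equals $j$ at $t=0$. Its right derivative there, $-\int_Ds(\theta'-\theta)\dx$, is thus nonnegative. Hence $\rho=0$, and Theorem~\ref{thm:upper} applies.

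If $\theta_-=0$, let $\theta'$ have a positive lower bound. By \eqref{eq:scaling}, $j$ is locally Lipschitz on $(0,1)$ and $\limsup_{t\to0}j(t)\le j(0)$. So $j$ cannot be strictly decreasing near $0$, and there are arbitrarily small $t>0$ at which $j'(t)$ exists and is nonnegative. Take a state of such a $\theta_t$ in $\V$, with sensitivity $s_t$. Freezing its stress gives a differentiable function touching $j$ from above at $t$. Therefore
\[
 \int_Ds_t(\theta'-\theta_t)\dx=-(1-t)j'(t)\le0 .
\]
By \eqref{eq:competitor}, $J[\theta]\le j(t)\le\Lambda J[\theta']$. Finally, the infimum of $J$ over densities with a positive lower bound is $J^\ast$. This follows from \eqref{eq:scaling} by taking convex combinations with the constant $V/|D|$.
\qed

\begin{remark}
The two extreme cases in Lemma~\ref{lem:scalar} describe what a worst example must look like. One region is solid, and another of equal area has density $\theta_-$. Both are strained hydrostatically, the second about $K$ times as much as the first. Exchanging their densities then gains the factor $\Lambda$. The difficulty is to enforce this ratio of strains with ordinary boundary conditions and a negligible amount of material.
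\end{remark}

\section{A domain with two competing load paths}\label{sec:domain}
Fix $\gamma\in(1,K)$ and set
\[
 a=\frac1R,\qquad b=\gamma a<1,\qquad\omega=\frac{1-\sqrt b}{10},\qquad H=H_{\bar c}.
\]
Let $N$ be a large integer and $\delta=1/(10N)$. Limits refer to $N\to\infty$, and constants depend only on $R$, $\theta_-$ and $\gamma$. The domain consists of the square $Q=[-1,1]^2$, four triangles of area one, and small linkages; see Figure~\ref{fig:domain}. We describe the parts to the right of $Q$. The other parts are their images under rotations by multiples of $\pi/2$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.95,baseline=0]
\draw[fill=gray!45] (-1,-1) rectangle (1,1);
\foreach \w in {0,90,180,270}{
 \begin{scope}[rotate=\w]
  \draw[fill=gray!12] (1.2,-0.96)--(2.2,0.04)--(1.2,1.04)--cycle;
  \foreach \y in {-0.8,-0.4,0,0.4,0.8}{\draw (1,\y)--++(0.2,0.04);}
  \foreach \x in {0.1,0.3,0.5,0.7,0.9}{
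   \draw ({1.2+\x},{1.04-\x})--++(0.1,0.1);
   \fill ({1.3+\x},{1.14-\x}) circle (0.03);
   \draw ({1.2+\x},{-0.96+\x})--++(0.1,-0.1);
   \fill ({1.3+\x},{-1.06+\x}) circle (0.03);}
 \end{scope}}
\node at (0,0) {$Q$}; \node at (1.58,0.04) {$T_1$};
\end{tikzpicture}
\hspace{1.3cm}
\begin{tikzpicture}[scale=0.22,baseline=0]
\fill[gray!45] (-3,-10) rectangle (0,10);
\fill[gray!45] (0,-6) rectangle (4,-4);
\fill[gray!12] (20,-10) rectangle (24,10);
\draw (0,-10)--(0,-6)--(4,-6)--(4,-4)--(0,-4)--(0,10);
\draw (20,-10)--(20,10);
\draw[fill=gray!12] (1,-4) rectangle (3,1);
\draw[double] (2,0)--(12,0)--(12,4)--(20,4);
\draw[double] (12,0)--(16,-1.33); \draw[double] (12,4)--(8,7.6);
\draw[fill=white] (12,0) circle (1); \draw[fill=white] (12,4) circle (1);
\fill (16,-1.33) circle (1); \fill (8,7.6) circle (1);
\draw[->] (4,-5)--(6,-5);
\foreach \y in {-8,5,8}{\draw[->] (0,\y)--(2,\y);}
\node at (2.4,2.4) {$P_0$}; \node at (11.5,-2.5) {$P_1$};
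\node at (13.3,6.3) {$P_2$}; \node at (21.7,4) {$P_3$};
\node at (16,-3.9) {$G_1$}; \node at (5.6,8.3) {$G_2$};
\end{tikzpicture}
\caption{Sketch of the domain (left) and one linkage with its tooth and neck (right). Black discs are supports. Double lines are bundles of thin fibers.}
\label{fig:domain}
\end{figure}

\begin{itemize}
\item[-] \emph{Triangle.} $T_1$ has base vertices $(1+20\delta,\pm1+4\delta)$ and apex $(2+20\delta,4\delta)$. Divide each of its sides into $N$ equal segments. Their midpoints are called \emph{ports}.

\item[-] \emph{Teeth and necks.} For $j=1,\dots,N$ let $y_j=-1+(2j-1)/N$, and introduce cell coordinates by $x=(1+\delta X,\,y_j+\delta Y)$, $|Y|\le10$. Each cell contains the \emph{tooth} $[0,4]\times[-6,-4]$ and the \emph{neck} $[1,3]\times[-4,1]$.

\item[-] \emph{Nodes and bars.} Each cell has the nodes
\begin{gather*}
 P_0=(2,0),\quad P_1=(12,0),\quad P_2=(12,4),\quad P_3=(20,4),\\
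 G_1=P_1+4(1,-a),\quad G_2=P_2+4(-1,b),
\end{gather*}
and the bars $P_0P_1$, $P_1P_2$, $P_2P_3$, $P_1G_1$, $P_2G_2$. The nodes $P_3$ are the ports on the base of $T_1$. From each port on the two legs of $T_1$, a bar of length $4\delta$ runs along the outer normal to a further node. These further nodes and all nodes $G_1,G_2$ are \emph{ground nodes}. A disc of radius $\delta$ is placed around each $P_1$, each $P_2$ and each ground node.

\item[-] \emph{Fibers.} Each bar consists of $N^2$ parallel rectangles, called fibers, which run over its whole length. They have width $\omega\delta/(2N^2)$. Their midlines have spacing $\omega\delta/N^2$ and lie symmetrically about the axis of the bar.
\end{itemize}
Bars with a common node make an angle of at least $\pi/2$, so they overlap only inside the disc at that node. Other bars are disjoint. The balls of radius $2\delta$ around the ports and the nodes $P_0$ are pairwise disjoint.

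To make the domain suitable for square meshes, choose a very fine square grid refining $\delta\mathbb Z^2$. Take all grid squares that meet a triangle, a disc or a fiber, and enlarge each on all sides by a quarter of the grid width. The enlargement excludes contacts at corners only. We take the grid so fine that these squares stay within distance $\omega\delta/(10N^2)$ of the parts they meet. Thus the thickened fibers of a bar remain separated away from its ends. Form the union of these squares with $Q$, the teeth and the necks.

From the interior of each ground disc remove a small closed axis-parallel square that is disjoint from the fibers. In units of $\delta$, we give it fixed rational coordinates relative to the cell or port to which it belongs. The interior of the remaining set is $D$, and the boundaries of the removed squares form $\Gamma_D$. Then $D$ is a connected Lipschitz domain with axis-parallel edges and rational vertices. The part of $D$ outside $Q\cup T_1\cup\dots\cup T_4$ has area $O(\delta)$.

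With $n$ the outer normal, the load is $g=\frac12n$ on $\partial Q\cap\partial D$ and on the tips $X=4$ of the teeth. It is zero elsewhere. Let $\theta^0$ equal $1$ on $Q$, $\max\{\frac12,\theta_-\}$ on the teeth and $\theta_-$ elsewhere. We prescribe
\begin{equation}\label{eq:volume}
 V=\int_D\theta^0\dx=4+4\theta_-+O(\delta).
\end{equation}
The load can be carried by the square. Indeed, let $\sigma^0$ equal $\frac12I$ on $Q$, $\diag(\frac12,0)$ on each tooth in its cell coordinates, and $0$ elsewhere. Then $\sigma^0\in\Sigma$. The next lemma shows that the triangles can carry the load as well.

\begin{lemma}[Upper bounds for the compliance]\label{lem:recovery}
Let $(t_0,t_1)$ be $(1,\theta_-)$ or $(\theta_-,1)$. There are $\theta_N\in\Theta$ whose means on $Q$ tend to $t_0$ and for which
\[
 \limsup_{N\to\infty}J[\theta_N]\le\frac4{H(t_0)+\gamma^2H(t_1)} .
\]
\end{lemma}

\textbf{Proof.}
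We first construct a second stress $\sigma^1\in\Sigma$. The load in one cell has resultant $(p,0)$, where $p=10\delta$, and zero moment about $P_0$. Assign axial forces to the bars as follows. The bar $P_0P_1$ is compressed by $p$, and $P_2P_3$ by $p/\gamma=pa/b$. The forces in the other three bars are given by the equilibrium identities
\begin{align*}
 p\,(1,0)-p\,(1,-a)-pa\,(0,1)&=0\qquad\text{at }P_1,\\
 pa\,(0,1)+\frac{pa}b(1,-b)-\frac{pa}b(1,0)&=0\qquad\text{at }P_2 .
\end{align*}
Each bar on a leg is compressed by $\sqrt2/(2\gamma N)$. Distribute each axial force as a constant uniaxial stress over the original, unthickened fibers of its bar. These stresses are $O(1)$, because the fibers of a bar have total width $\omega\delta/2$. At the ends of a bar they exert bounded line forces, whose moment about the node is zero by symmetry.

By Korn's inequality, the trace theorem and the Lax--Milgram lemma, bounded line forces on a connected Lipschitz domain are balanced by an $L^2$ stress if their resultant and moment vanish. The same holds without these two conditions if part of the boundary is clamped. We apply this to the discs at $P_1$ and $P_2$, to the perforated ground discs, and in each cell to the union of tooth, neck and the strip $[-1,0]\times[-10,10]$. The last set is loaded by $g$ and by the bar $P_0P_1$. Up to rigid motions and scaling by $\delta$, there are only finitely many such domains, and the forces lie on fixed segments. Each of the resulting $O(N)$ stresses thus has squared $L^2$ norm $O(\delta^2)$.

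On the boundary of each triangle the fibers exert a uniformly bounded pressure. On each of the $3N$ segments it has mean $1/(2\gamma)$ and is symmetric about the midpoint. It therefore has zero resultant and moment. After translating the triangle to a fixed position, the pressure converges to $1/(2\gamma)$ weakly in $L^2$ of the boundary, hence strongly in $H^{-1/2}$. So the stress solving the corresponding traction problem tends to $-I/(2\gamma)$ in $L^2$.

Extend all these stresses by zero and add them. The line forces at the ends of the fibers cancel, and we obtain $\sigma^1\in\Sigma$. With $Q'=[-1+\delta,1-\delta]^2$ and $T=T_1\cup\dots\cup T_4$,
\[
 \sigma^1=0\ \text{ on }Q',\qquad\Big\|\sigma^1+\frac{I}{2\gamma}\Big\|_{L^2(T)}\to0,\qquad\|\sigma^1\|_{L^2(D\setminus T)}\to0 .
\]
Now let $\hat\theta$ equal $t_0$ on $Q'$, $t_1$ on $T$ and $1$ elsewhere. Use the stress
\[
 (1-\vartheta)\sigma^0+\vartheta\sigma^1,\qquad\vartheta=\frac{\gamma^2H(t_1)}{H(t_0)+\gamma^2H(t_1)} .
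\]
It vanishes wherever $\hat\theta=0$. Since $F(t,fI)=4f^2/H(t)$, its energy tends to
\[
 \frac{4(1-\vartheta)^2}{H(t_0)}+\frac{4\vartheta^2}{\gamma^2H(t_1)}=\frac4{H(t_0)+\gamma^2H(t_1)},
\]
where a term with $t_i=0$ is omitted. The volume of $\hat\theta$ is $V+O(\delta)$. If it is too small, we add material. If it is too large, we replace $\hat\theta$ by $\theta_-+(1-t)(\hat\theta-\theta_-)$ with a suitable $t=O(\delta)$. By \eqref{eq:scaling}, the resulting $\theta_N\in\Theta$ has the asserted properties.
\qed\medskip

For the matching lower bound we need test displacements. The purpose of the fibers is to let the ends of a bar move sideways with almost no strain.

\begin{lemma}[Displacements of a bar]\label{lem:bar}
Let a bar have unit direction $e$, and let $U,U'\in\R^2$ be of size $O(1)$. There is a displacement $v$, smooth on each thickened fiber, that equals $U$ and $U'$ within axial distance $3\delta/2$ of the respective ends and satisfies
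\[
 |\eps v|_\infty\le C_0\,\frac{|(U'-U)\cdot e|}{\delta}+O(\delta).
\]
For the bars $P_0P_1$ one can take $C_0=1/6$.
\end{lemma}

\textbf{Proof.}
Let $x_\parallel$ be the axial coordinate, and let $x_\perp$ be the coordinate in direction $e^\perp$, measured from the midline of the fiber. Every bar has length at least $4\delta$. So there is a smooth $\zeta(x_\parallel)$ that equals $0$ and $1$ within distance $3\delta/2$ of the respective ends, with $|\zeta'|\le C_0/\delta$ and $\zeta''=O(\delta^{-2})$. For length $10\delta$ we can take $C_0=1/6$. With $E=U'-U$, set
\[
 v=U+\zeta E-x_\perp\zeta'\,(E\cdot e^\perp)\,e .
\]
Then $\eps v=(\zeta'\,E\cdot e-x_\perp\zeta''\,E\cdot e^\perp)\,e\otimes e$, and $|x_\perp|\le\delta/N^2=O(\delta^3)$.
\qed\medskip

We shall use the following displacements of the nodes, in the frame of their cell. An asterisk stands for an arbitrary value of size $O(1)$:
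\begin{equation}\label{eq:flex}
 U(P_0)=(a,\ast),\quad U(P_1)=(a,1),\quad U(P_2)=(b,1),\quad U(P_3)=(b,\ast).
\end{equation}
Ground nodes stay at rest, and ports on a leg move tangentially to the leg. Then $(U'-U)\cdot e=0$ for every bar. Thus a linkage converts the normal displacement $a$ into $b=\gamma a$ and leaves tangential displacements free.

\begin{lemma}[Lower bound for all densities]\label{lem:lower}
Let $\theta\in\Theta$ have means $t_0$ on $Q$ and $t_i$ on $T_i$. Then, uniformly in $\theta$,
\[
 \frac4{J[\theta]}\le H(t_0)+\frac{\gamma^2}4\sum_{i=1}^4H(t_i)+O(\delta^{1/2}).
\]
\end{lemma}

\textbf{Proof.}
Lemma~\ref{lem:hs} with $Z=I$ gives $W(\theta,\xi)\le2\mu|\dev\xi|^2+(\tr\xi/2)^2H(\theta)$. Since $4\mu\bar c=1$, this reads
\begin{equation}\label{eq:hill}
 \bar c\,W(\theta,\xi)\le\frac{(\tr\xi/2)^2}{1-\bar c\theta}-\det\xi .
\end{equation}
Let $B$ be $Q$ or one of the triangles, and let $t$ be the mean of $\theta$ on $B$. Let $x_B$ be the origin if $B=Q$ and the apex otherwise. Solve
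\[
 \Delta\varphi=\frac{2\bar c\,(t-\theta)}{1-\bar ct}\ \text{ in }B,\qquad\partial_n\varphi=0\ \text{ on }\partial B,
\]
and set $w_B=x-x_B+\nabla\varphi$. The square and the right isosceles triangle both tile the plane by reflections in their sides. Even reflection thus extends $\varphi$ to a doubly periodic function with uniformly bounded Laplacian. By the Calder\'on--Zygmund estimate, $w_B$ is bounded in $W^{1,4}$ on bounded subsets of $\R^2$, uniformly in $\theta$ and $N$. Hence it is also bounded in $C^{0,1/2}$ on such sets. Moreover
\begin{equation}\label{eq:normal}
 w_B\cdot n=(x-x_B)\cdot n\qquad\text{on }\partial B .
\end{equation}
The function $\det\nabla^2\varphi$ has mean zero over a period cell and is invariant under the reflections. So it has mean zero on $B$, as does $\Delta\varphi$. It follows that $\int_B\det\eps{w_B}\dx=|B|$. Since $\frac12\tr\eps{w_B}=(1-\bar c\theta)/(1-\bar ct)$, integration of \eqref{eq:hill} yields
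\begin{equation}\label{eq:block}
 \int_BW(\theta,\eps{w_B})\dx\le\frac{|B|}{\bar c}\Big(\frac1{1-\bar ct}-1\Big)=|B|\,H(t).
\end{equation}

Let $w=a\,w_Q$ on the square, the teeth and the necks, and $w=-b\,w_{T_i}$ on the thickened triangle $T_i$. Near each point $P$ that is a port or a node $P_0$, replace $w$ by
\[
 v=w+\chi\,(w(\hat P)-w).
\]
Here the cutoff $\chi$ equals $1$ within distance $3\delta/2$ of $P$, vanishes beyond distance $2\delta$, and has gradient $O(1/\delta)$. For a port we take $\hat P=P$. For $P_0$ we take the point $\hat P\in\partial Q$ with $X=Y=0$. Elsewhere on these parts let $v=w$.

By Morrey's inequality, the oscillation of $w$ on a closed ball of radius $2\delta$ is at most $C\delta^{1/2}$ times the $L^4$ norm of $\nabla w$ on that ball. The balls are disjoint, so $\nabla v$ remains bounded in $L^4$. The balls, teeth, necks and thickened rims have total area $O(\delta)$. By H\"older's inequality they contribute $O(\delta^{1/2})$ to $\int A\eps v:\eps v\dx$.

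By \eqref{eq:normal}, the constants $w(\hat P)$ are of the form required in \eqref{eq:flex}, and they are tangential on the legs. On the thickened discs let $v$ be the constants of \eqref{eq:flex}, with $v=0$ on the ground discs. Extend $v$ to the fibers by Lemma~\ref{lem:bar}, which gives strains $O(\delta)$ there. We obtain $v\in\V$, and \eqref{eq:block} shows that
\[
 \int_DW(\theta,\eps v)\dx\le4a^2H(t_0)+b^2\sum_{i=1}^4H(t_i)+O(\delta^{1/2}).
\]
The loaded boundary has length $8$. On it, $v\cdot n=a+O(\delta^{1/2})$ by \eqref{eq:normal} and H\"older continuity. Thus $\ell(v)=4a+O(\delta^{1/2})$. Optimizing \eqref{eq:duality} over the multiples of $v$ gives
\[
 \frac1{J[\theta]}\le\frac1{\ell(v)^2}\int_DW(\theta,\eps v)\dx ,
\]
and the lemma follows.
\qed

\section{Sharpness of the factor}\label{sec:sharp}
We now show that there is an energy barrier between the two load paths.

\begin{theorem}[Local minimizers with nearly the worst ratio]\label{thm:sharp}
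Let $\lambda\ge0$, $\mu>0$, $\theta_-\in[0,1)$ and $\Lambda'<\Lambda$. For suitable $\gamma$ and $N$, the load case of section~\ref{sec:domain} has a density $\theta^\flat\in\Theta$ that minimizes $J$ in a weak-$\ast$ neighborhood in $\Theta$ and satisfies
\[
 \Lambda'J^\ast<J[\theta^\flat]<\infty .
\]
In particular, $\theta^\flat$ is a local minimizer in $L^1$ and in $L^\infty$. If $\theta_->0$, it is stationary.
\end{theorem}

\textbf{Proof.}
With $t_i$ as in Lemma~\ref{lem:lower}, put $d(\theta)=1-t_0$. This is a weak-$\ast$ continuous function of $\theta$. By \eqref{eq:volume},
\[
 \sum_{i=1}^4(t_i-\theta_-)\le4d(\theta)+O(\delta).
\]
The summands are nonnegative. The function $x\mapsto H(\theta_-+x)-H(\theta_-)$ is increasing and convex and vanishes at $0$, so it is superadditive. For $d(\theta)\le(1-\theta_-)/8$, Lemma~\ref{lem:lower} therefore gives
\begin{equation}\label{eq:barrier}
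 \frac4{J[\theta]}\le f(d(\theta))+O(\delta^{1/2}),\qquad
 f(d)=H(1-d)+\frac{\gamma^2}4\big(3H(\theta_-)+H(\theta_-+4d)\big).
\end{equation}
Since $H'(1)=R^2$, $H'(\theta_-)=R^2/K^2$ and $\gamma<K$, we have
\[
 f'(0)=R^2\Big(\frac{\gamma^2}{K^2}-1\Big)<0 .
\]
Choose $d_0\in(0,(1-\theta_-)/8]$, independent of $N$, such that $f$ is strictly decreasing on $[0,d_0]$.

By Lemma~\ref{lem:lsc}, $J$ has a minimizer $\theta^\flat$ on the weak-$\ast$ compact set $\{\theta\in\Theta\mid d(\theta)\le d_0\}$. For large $N$ this set contains the densities of Lemma~\ref{lem:recovery} with $(t_0,t_1)=(1,\theta_-)$. Hence $4/J[\theta^\flat]\ge f(0)-o(1)$. Together with \eqref{eq:barrier}, this implies
\[
 d(\theta^\flat)\to0,\qquad J[\theta^\flat]\to\frac4{H(1)+\gamma^2H(\theta_-)} .
\]
For large $N$, $\theta^\flat$ thus lies in the relatively open set $\{d<d_0\}$ and minimizes $J$ there.

Finally, apply Lemma~\ref{lem:recovery} with $(t_0,t_1)=(\theta_-,1)$. As $H(1)=R$ and $H(\theta_-)=R\theta_-/K$, we obtain
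\[
 \liminf_{N\to\infty}\frac{J[\theta^\flat]}{J^\ast}\ge\frac{H(\theta_-)+\gamma^2H(1)}{H(1)+\gamma^2H(\theta_-)}=\frac{\theta_-+\gamma^2K}{K+\gamma^2\theta_-}.
\]
The right hand side tends to $\Lambda$ as $\gamma\to K$. We choose first $\gamma$ and then $N$. Stationarity for $\theta_->0$ follows from Corollary~\ref{cor:local}.
\qed

\section{A finite element solution with vanishing error indicator}\label{sec:fem}
We recall the computable indicator of \cite[Theorem 3.2 and Remark 2]{GeRu16}. On each element it is a sum of products of residual factors and weights. For a bi-quadratic displacement $u_h$ and an elementwise constant density $\theta_h$, the weights are norms of
\begin{equation}\label{eq:weights}
 u_h-\mathcal I^{(4)}_hu_h,\qquad m[u_h]-m[\mathcal I^{(4)}_hu_h],\qquad\theta_h-\mathcal I^{(1)}_h\theta_h .
\end{equation}
Here $m[\cdot]$ is the lamination ratio computed from a displacement. The operators $\mathcal I^{(4)}_h$ and $\mathcal I^{(1)}_h$ are bi-quartic and bilinear reconstructions on patches of four elements. We take each patch to be formed by the four children of a cell. In this section we use the laminate formulas \cite[(5), (6)]{GeRu16} as they stand, without the numerical regularizations of \cite[Section 6]{GeRu16}. Where they leave a parameter undetermined, we set $\alpha=0$ or $m=\frac12$.

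\begin{theorem}[Zero indicator and nearly the worst ratio]\label{thm:fem}
Let $\lambda\ge0$, $\mu>0$, $\theta_-=0$ and $\Lambda'<R^2$. For suitable $\gamma$ and $N$ there are a uniform square mesh $\mathcal T_0$ of the domain of section~\ref{sec:domain} and a piecewise bi-quadratic $u_h\in\V$ on $\mathcal T_0$ with the following properties.
\begin{itemize}
\item[(i)] The pair $(u_h,\sigma^0)$ is a state of $\theta^0$ in $\V$ with $\rho=0$. In particular, $\theta^0$ is stationary.
\item[(ii)] $\ell(u_h)=J[\theta^0]>\Lambda'J^\ast$.
\item[(iii)] Take any quadtree refinement of $\mathcal T_0$ in which every element is divided at least once. On this mesh, $u_h$ and $\theta_h=\theta^0$ satisfy the discrete elasticity equation and the formulas for the lamination parameters, with multiplier $l=1$. The computable indicator is zero on every element.
\end{itemize}
\end{theorem}

\textbf{Proof.}
We construct a displacement $u$ piece by piece and then interpolate it. On $Q$ let $u=ax$. On the teeth to the right of $Q$ let $u=(x_1-1+a,\,ax_2)$, and use rotations for the other sides. By \eqref{eq:det}, $A^{-1}\sigma=(\tr\sigma)I-2\bar c\cof\sigma$. Since $a=1-\bar c$, we find
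\[
 \eps u=aI=A^{-1}\sigma^0\ \text{ on }Q,\qquad\eps u=\diag(1,a)=A^{-1}\sigma^0+\tfrac12I\ \text{ on the teeth}.
\]
Thus \eqref{eq:law} holds on $\{\theta^0>0\}$ with $Z=I$, and $s=1$ there. By \eqref{eq:kkt}, it remains to extend $u$ to the void with $|\eps u|_\infty\le1$.

On the lower edge of a neck we have $u=U_0+\delta(X-2,0)$, where $U_0=(a+2\delta,\,a(y_j-4\delta))$. Define the $C^1$ function
\[
 \phi(Y)=\begin{cases}1-\frac12(Y+4)^2&\text{for }-4\le Y\le-3,\\ \frac12(Y+2)^2&\text{for }-3\le Y\le-2,\\ 0&\text{for }Y\ge-2,\end{cases}
\]
and set on the neck
\[
 u=U_0+\delta\big((X-2)\phi(Y),\,-\tfrac12(X-2)^2\phi'(Y)\big).
\]
This extension is continuous and piecewise bi-quadratic, and it equals $U_0$ for $Y\ge-2$. Its strain is $\diag(\phi,-\frac12(X-2)^2\phi'')$, so $|\eps u|_\infty\le1$.

Since $\omega<1-\sqrt b$, there is a smooth function $\psi$ with $\psi=0$ on $[0,\omega]$, $\psi(t)=t$ for $t\ge1$, and $0\le\psi'\le b^{-1/2}$. Within distance $\delta$ of a port $P$ put
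\[
 \Psi(x)=P+\delta\,\psi\Big(\frac{|x-P|}\delta\Big)\frac{x-P}{|x-P|},
\]
and let $\Psi(x)=x$ elsewhere. The gradient of $\Psi$ is symmetric, with eigenvalues in $[0,b^{-1/2}]$. On the thickened triangle $T_i$ with apex $x_{T_i}$ let $u=-b(\Psi-x_{T_i})$. Then $|\eps u|_\infty\le\sqrt b<1$, and $u$ is constant where a bar meets the triangle.

On the discs use the constants \eqref{eq:flex} and zero, and on the fibers use Lemma~\ref{lem:bar}. The axial difference $(U'-U)\cdot e$ is $-2\delta$ for the bars $P_0P_1$ and zero for all others. So $|\eps u|_\infty\le\frac13+O(\delta)\le\frac12$ on the fibers for large $N$. We have obtained $u\in\V$.

The load works only on $Q$ and the teeth, and $\ell(u)=4/R+O(\delta)$. Lemma~\ref{lem:recovery} gives $J^\ast\le4/(\gamma^2R)+o(1)$. Since $K=R$, we can fix $\gamma$ with $\gamma^2>\Lambda'$, and then $N$ so large that $\ell(u)>\Lambda'J^\ast$.

All vertices of $D$ are rational. Hence there are arbitrarily fine uniform square meshes that resolve $D$, $Q$, the teeth and the three parts of each neck. Let $u_h\in\V$ be the bi-quadratic Lagrange interpolant of $u$ on such a mesh. It coincides with $u$ on $Q$, the teeth and the necks. On the remaining elements $u$ is smooth, with second derivatives bounded independently of the mesh, and $|\eps u|_\infty\le\max\{\sqrt b,\frac12\}<1$. For a sufficiently fine mesh $\mathcal T_0$ we thus have $|\eps{u_h}|_\infty\le1$ throughout the void. This proves (i), and (ii) follows from $\ell(u_h)=\ell(u)$.

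For (iii), note that $\theta^0=\min\{1,|\sigma^0|_1\}$, which is the density formula for $l=1$. On $Q$ we have $m=\frac12$, and the laminate tensor acts like $A$ on multiples of $I$. On a tooth we have $m=0$, and the only nonzero entry of the tensor in the frame of the cell is $C_{1111}=\frac12$. In the void the tensor is zero. Hence the discrete stress is $\sigma^0\in\Sigma$, and the discrete equation holds on every refinement, with zero element and jump residuals. Each patch lies in one element of $\mathcal T_0$, on which $u_h$ is a single bi-quadratic polynomial and $\theta_h$ is constant. So all three expressions in \eqref{eq:weights} vanish. The residual factors are finite, because the denominator in \cite[(6)]{GeRu16} is positive at the parameter values that occur. The indicator is therefore zero.
\qed

\begin{remark}
For $\lambda=\mu$, the error $J_h-J^\ast$ in Theorem~\ref{thm:fem} can be made arbitrarily close to $8J^\ast$. This does not contradict \cite[Theorem 3.2]{GeRu16}, whose exact weights and remainder refer to the optimum. It shows that passing to the computable indicator can lose the entire error, and that mesh refinement need not recover it.
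\end{remark}

\section{Conclusion}\label{sec:sum}
For planar compliance minimization with a single load, void and one isotropic material with $\lambda\ge0$, the constant $\Lambda$ in \eqref{eq:constants} is the exact guarantee that stationarity or local minimality provides over all load cases. Theorem~\ref{thm:upper} and Corollary~\ref{cor:local} give the guarantee. Theorems~\ref{thm:sharp} and~\ref{thm:fem} show that it cannot be improved.

A better guarantee needs either global information or a smaller class of load cases. For instance, by \eqref{eq:norms}, $F(\theta,\sigma)$ lies between $A^{-1}\sigma:\sigma/\theta$ and $R$ times this quantity. A solution of the convex variable thickness sheet problem is therefore optimal for $J$ up to the factor $R$, and so is every design reached from it by a descent method for $J$. For $\theta_-=0$, vanishing residuals alone guarantee only the square of this factor.

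Our domains become more intricate as the ratio approaches $\Lambda$. We do not determine the worst ratio on a fixed rectangle, and we make no claim that the benchmark designs computed in \cite{GeRu16} are suboptimal.

\end{document}
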